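# Sharp Gradient-Error Thresholds for Passive Momentum-Based Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact gradients, momentum-based methods that satisfy a passivity condition are known to converge on functions that have a gradient in the sector $[0,L]$, a unique stationary point, and a gradient norm bounded away from zero at infinity. This paper determines which gradient errors that guarantee survives. In every dimension $n\ge2$, all errors bounded by a sequence $e_k$ are tolerated on the whole class if and only if $e_k\to0$ and $\liminf_{N}N^{-1/2}\sum_{k<N}e_k=0$. When the lower bound on the gradient norm is prescribed, errors of size $\theta/\sqrt k$ are tolerated below an explicit constant $\theta_*$, whose square is proportional to the passivity margin of the loop. Above $\theta_*$, and for $n\ge2$, a function with bounded Hessian is constructed on which the iterates spiral to infinity. Square-summable errors are always tolerated, but for $n\ge2$ the worst-case overshoot is exponential in their energy, at a rate set by the same constant.

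## I. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be a continuously differentiable function that is to be minimized without constraints. It belongs to $\mathcal F_{0,L}$ if it has a minimizer $x^*$ such that

$$\langle x-x^*,\nabla f(x)\rangle\ge\tfrac1L\|\nabla f(x)\|^2\qquad\text{for all }x\in\mathbb R^n.\tag{1}$$

This sector bound implies neither convexity nor a Lipschitz gradient. The subclass $\hat{\mathcal F}_{0,L}$ consists of the functions for which $x^*$ is the only stationary point and $\liminf_{\|x\|\to\infty}\|\nabla f(x)\|>0$.

A momentum-based method with an error $r_1^k$ in the gradient and an error $r_2^k$ in the query point takes the form

$$\begin{aligned}x^{k+1}&=x^k+\beta(x^k-x^{k-1})-\alpha(g^k-r_1^k),\\ y^k&=x^k+\gamma(x^k-x^{k-1}),\\ g^k&=\nabla f(y^k+r_2^k),\end{aligned}\tag{2}$$

where $\alpha>0$, $0\le\beta<1$, and $\gamma\ge0$. The choices $\beta=\gamma=0$, $\gamma=0$, and $\gamma=\beta$ give the gradient descent (GD), heavy-ball (HB), and Nesterov accelerated gradient (NAG) methods. Moalemi and Forbes [1] show that the linear part of (2) becomes passive when it is given the feedthrough

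$$D=\begin{cases}\dfrac{\alpha(2\gamma+1)}{2(1+\beta)},&\beta\le\dfrac{\gamma}{1+\gamma},\\[2ex]\dfrac{\alpha}{(1-\beta)^2}-\dfrac{\alpha(2\gamma+1)}{2(1-\beta)},&\beta>\dfrac{\gamma}{1+\gamma}.\end{cases}\tag{3}$$

For $D<1/L$, they conclude that $g^k\to0$ on $\mathcal F_{0,L}$ if $r_1=0$ and $r_2\in\ell_2$ [1, Theorem 2]. They also conclude that $x^k\to x^*$ on $\hat{\mathcal F}_{0,L}$ if $r_1=r_2=0$ [1, Corollary 1]. Both results rest on the weak passivity theorem, which does not admit gradient errors.

Existing treatments of gradient errors need either more structure or summable errors. With a positive lower sector bound, input-output stability and noise sensitivity are studied in [2], [3]. The input-to-state stability results for Lur'e systems in [4], [5] keep the nonlinearity away from the edge of its sector by a margin that is unbounded at infinity. Arguments that use $f$ itself as a Lyapunov function apply in continuous time [6], or when the stepsize is small relative to a Lipschitz constant of $\nabla f$ [7]. Under (1) alone, the available tool is the theory of quasi-nonexpansive iterations, which admits summable errors, with or without inertia [8], [9].

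This paper finds the exact extent to which the hypothesis $r_1=0$ can be relaxed. For $D<1/L$ and $n\ge2$, the error bounds that are tolerated on $\hat{\mathcal F}_{0,L}$ are characterized completely. They include all square-summable sequences. If the gradient norm is asymptotically at least $c$, then the critical error size is $\theta_*/\sqrt k$, where

$$\theta_*=c\,\sqrt{\frac{2(1-\beta)}{\alpha}\Big(\frac1L-D\Big)}.\tag{4}$$

An integral test gives the corresponding answer for $\ell_p$ errors under other growth conditions on the gradient.

The reason for the exponent $1/2$ is that (1) allows a gradient of norm $c$ at distance $\rho$ from $x^*$ to be almost tangential, with a radial component of only $c^2/(L\rho)$. The main construction shows that a single smooth function can present such a gradient at every iterate, in a way that asymptotically attains both branches of (3).

Section II fixes the notation and the function classes. Section III reduces (2) to a scalar recursion and derives the thresholds. Section IV specializes them to GD, HB, and NAG and examines the hypotheses, and Section V concludes. The longer proofs are in the Appendix.

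## II. Preliminaries

### A. Notation

The Euclidean norm is $\|\cdot\|$, and $\|r\|_2^2=\sum_k\|r^k\|^2$ for a sequence $r$. The letter $C$ denotes positive constants that do not depend on $k$. Coordinates are chosen so that $x^*=0$. Throughout, the passivity condition of [1] is assumed:

$$\varepsilon=1/L-D>0.$$

### B. Feedback Representation

The signals $r_1$ and $r_2$ are the two exogenous inputs of the feedback loop in [1], and $u^k=r_1^k-g^k$ is the input of its linear part. Define

$$\tau=\frac{\alpha}{1-\beta},\qquad\mu=\frac{\beta}{1-\beta}-\gamma,\qquad d^k=x^k-x^{k-1},\qquad z^k=x^k+\frac{\beta}{1-\beta}d^k.$$

The linear part then splits into an integrator and a stable mode:

$$z^{k+1}=z^k+\tau u^k,\qquad d^{k+1}=\beta d^k+\alpha u^k,\qquad y^k=z^k-\mu d^k.\tag{5}$$

Let $s=1$ if $\mu\ge0$ and $s=-1$ otherwise. Substitution shows that (3) and (4) become

$$D=\frac\tau2+\frac{\alpha|\mu|}{1-s\beta},\qquad\theta_*^2=\frac{2\varepsilon c^2}{\tau}.\tag{6}$$

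### C. Function Classes and Error Envelopes

**Definition 1 (Profile).** A *profile* is a $C^\infty$ function $\psi:[1,\infty)\to\mathbb R_{>0}$ such that $\rho\psi'(\rho)/\psi(\rho)$ is bounded and $\psi(\rho)^2/\rho\to0$ as $\rho\to\infty$. The class $\hat{\mathcal F}^{\psi}_{0,L}$ consists of the functions in $\mathcal F_{0,L}$ that have a unique stationary point and satisfy

$$\liminf_{\|x\|\to\infty}\frac{\|\nabla f(x)\|}{\psi(\|x\|)}\ge1.$$

The associated *restoring force* is $b(\rho)=\varepsilon\psi(\rho)^2/\rho$.

Every constant $c>0$ is a profile, and $\hat{\mathcal F}_{0,L}=\bigcup_{c>0}\hat{\mathcal F}^c_{0,L}$. Two properties of profiles are used repeatedly: $\psi(\rho)/\rho\to0$, and $\psi(\rho')/\psi(\rho)\to1$ uniformly as $\rho'/\rho\to1$.

**Definition 2 (Envelope).** An *envelope* is a sequence $e=(e_k)$ of nonnegative numbers. It is *tolerated* on a class of functions if $x^k\to x^*$ for every $f$ in the class, every initial pair $(x^{-1},x^0)$, every $r_1$ with $\|r_1^k\|\le e_k$, and every $r_2$ with $r_2^k\to0$.

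**Definition 3 (Escape index).** The *escape index* $\Theta(e)\in[0,\infty]$ is the supremum of all $\theta>0$ for which some positive sequence $t_k\to\infty$ satisfies

$$t_{k+1}-t_k+\frac{\theta^2}{2t_k}\le e_k\qquad\text{for all large }k.\tag{7}$$

It is zero if there is no such $\theta$.

The escape index depends on neither the method nor the objective.

## III. Analysis

This section shows that the worst-case distance to the minimizer is governed by the scalar recursion $\rho_{k+1}=\rho_k+\tau(e_k-b(\rho_k))$.

### A. A Radial Dissipation Inequality

The first lemma adds both error signals to the passivity argument of [1].

**Lemma 1.** *Let $f\in\mathcal F_{0,L}$ and $0<\varepsilon'<\varepsilon$. There are $\nu,\lambda,C>0$ such that $R_k=(\|z^k\|^2+\nu\|d^k\|^2)^{1/2}$ satisfies*

$$R_{k+1}^2-R_k^2\le2\tau R_k\|r_1^k\|-W_k+C\big(\|r_1^k\|^2+\|r_2^k\|^2\big),\tag{8}$$

*where*

$$W_k=\tau(\varepsilon+\varepsilon')\|g^k\|^2+\lambda\|d^k\|^2+\lambda\langle g^k,y^k+r_2^k\rangle$$

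*is a sum of nonnegative terms. If $f\in\hat{\mathcal F}^\psi_{0,L}$, then there is an $\bar R$ such that*

$$W_k\ge2\tau\varepsilon'\psi(R_k)^2\qquad\text{whenever }R_k\ge\bar R\text{ and }\|r_2^k\|\le1.\tag{9}$$

*Proof.* The index $k$ is dropped, and $+$ marks the next iterate. Expanding (5) gives

$$\begin{aligned}\|z^+\|^2-\|z\|^2&=2\tau\langle u,y\rangle+2\tau\mu\langle u,d\rangle+\tau^2\|u\|^2,\\ \|d^+\|^2-\|d\|^2&=-2\alpha s\langle u,d\rangle+\frac{2\alpha^2}{1-s\beta}\|u\|^2-\frac{1+s\beta}{1-s\beta}\|d^+-sd\|^2.\end{aligned}$$

Since $d^+=\beta d+(1-\beta)\tau u$, convexity also gives

$$\|d^+\|^2-\|d\|^2\le-(1-\beta)\|d\|^2+\alpha\tau\|u\|^2.$$

Add these three relations with weights $1$, $\tau|\mu|/\alpha$, and $\delta\in(0,1)$, and set $\nu=\tau|\mu|/\alpha+\delta$. By (6),

$$(R^+)^2-R^2\le2\tau\langle u,y\rangle+\tau(2D+\alpha\delta)\|u\|^2-\delta(1-\beta)\|d\|^2.$$

From $u=r_1-g$ and (1),

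$$\langle u,y\rangle\le R\|r_1\|-\mu\langle r_1,d\rangle+\langle g,r_2\rangle-\delta\langle g,y+r_2\rangle-\frac{1-\delta}{L}\|g\|^2.$$

The resulting coefficient of $-\|g\|^2$ is $2\tau(\varepsilon-\delta/L-\alpha\delta/2)$, which exceeds $\tau(\varepsilon+\varepsilon')$ for small $\delta$. By Young's inequality, this excess and half of the $\|d\|^2$ term absorb the products $\langle r_1,d\rangle$, $\langle r_1,g\rangle$, and $\langle r_2,g\rangle$, at the cost of the last term in (8). This proves (8).

Inequality (9) is immediate if $\lambda\|d\|^2\ge2\tau\varepsilon'\psi(R)^2$. Otherwise $\|d\|=o(R)$ as $R\to\infty$, so $\|y+r_2\|/R\to1$ and $\|g\|\ge(1-o(1))\psi(R)$. Then (9) follows from $\varepsilon+\varepsilon'>2\varepsilon'$. ∎

The next lemma is an instance of the converging-input converging-state principle [10].

**Lemma 2.** *Let $f\in\mathcal F_{0,L}$ have a unique stationary point, and let $r_1^k\to0$ and $r_2^k\to0$. Then $R_k\to0$ or $R_k\to\infty$.*

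*Proof.* Suppose that $\liminf R_k<a'<\infty$, and fix $a\in(0,a'/2)$. The continuous function $\|\nabla f(z-\mu d)\|^2+\|d\|^2$ is positive on the compact shell $a\le R\le a'$, and $\nabla f$ is uniformly continuous on bounded sets. Hence (8) provides $w>0$ and $k_1$ such that, for $k\ge k_1$,

$$a\le R_k\le a'\ \Rightarrow\ R_{k+1}^2\le R_k^2-w,\qquad\quad R_k<a\ \Rightarrow\ R_{k+1}<2a.$$

Some $k\ge k_1$ has $R_k\le a'$. From there, the sequence falls below $a$ and afterwards stays below $2a$. Since $a$ is arbitrarily small, $R_k\to0$. ∎

### B. Realization of the Scalar Recursion

The lower bounds require trajectories on which Lemma 1 is asymptotically tight. The simplest one is the spiral of Theodorus.

**Example 1.** Identify $\mathbb R^2$ with $\mathbb C$ and take GD with $\alpha=1$. For $k\ge1$, let

$$x^1=1,\qquad x^{k+1}=\Big(1+\frac{i}{\sqrt k}\Big)x^k,\qquad r_1^k=\frac{x^k}{k},\qquad g^k=\Big(\frac1k-\frac{i}{\sqrt k}\Big)x^k.$$

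Then $x^{k+1}=x^k-(g^k-r_1^k)$, $\|x^k\|=\sqrt k$, and $\|r_1^k\|=1/\sqrt k$. Moreover, $\langle g^k,x^k\rangle=1$ and $\|g^k\|^2=1+1/k$. For any $L\in(1,2)$, these data satisfy (1) strictly once $k$ is large. For $c=1$, the constant (4) is $\sqrt{2/L-1}$, which tends to the error constant $1$ as $L\downarrow1$.

The following lemma turns such data into a function. The device of adding cut-off affine terms to a radial function is taken from Guille-Escuret et al. [11]. Here the cutoff must also preserve a lower bound on the gradient norm, and it must keep the Hessian bounded although the data approach the edge of the sector. The proof is in Appendix A.

**Lemma 3.** *For every profile $\psi$ and every $\eta\in(0,1)$, there is an $\bar R$ with the following property. Let $y^k\in\mathbb R^n$ be distinct points with $\bar R\le\|y^k\|\to\infty$, let $h_k=\psi(\|y^k\|)$, and suppose that*

$$(1+\eta)h_k\le\|g^k\|\le2h_k,\qquad\langle g^k,y^k\rangle\ge\frac{1+\eta}{L}\|g^k\|^2.\tag{10}$$

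*Then some $C^\infty$ function $f\in\hat{\mathcal F}^\psi_{0,L}$ with minimizer $0$ satisfies $\nabla f(y^k)=g^k$ for all $k$. Its Hessian can be taken bounded if*

$$\inf_{k\ne l}\frac{\|y^k-y^l\|}{h_k+h_l}>0.\tag{11}$$

The main construction, proved in Appendix B, is a converse to Lemma 1.

**Lemma 4.** *Let $n\ge2$, let $\psi$ be a profile, and let $\zeta>0$. Suppose that an envelope $e$ and a sequence $\rho_k\to\infty$ satisfy $e_k/\psi(\rho_k)\to0$ and*

$$\rho_{k+1}=\rho_k+\tau\big(e_k-(1+\zeta)b(\rho_k)\big)\qquad\text{for all large }k.\tag{12}$$

*Then there are a $C^\infty$ function $f\in\hat{\mathcal F}^\psi_{0,L}$ and a trajectory of (2) with $x^{-1}=x^0$, $r_2=0$, and $\|r_1^k\|\le e_k$, such that $\|x^k\|/\rho_k\to1$ and $\|g^k\|\ge\psi(\rho_k)$ for all large $k$. The Hessian of $f$ can be taken bounded if*

$$\liminf_{k\to\infty}\frac{\rho_{k+1}-\rho_k}{b(\rho_k)}>0.\tag{13}$$

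### C. Main Stability Results

**Theorem 1.** *Let $D<1/L$ and $c>0$, and let $e$ be an envelope with $e_k\to0$.*

*i) If $\Theta(e)<\theta_*$, then $e$ is tolerated on $\hat{\mathcal F}^c_{0,L}$ in every dimension.*

*ii) If $\Theta(e)>\theta_*$ and $n\ge2$, then there are a $C^\infty$ function $f\in\hat{\mathcal F}^c_{0,L}$ and a trajectory with $x^{-1}=x^0$, $r_2=0$, and $\|r_1^k\|\le e_k$, for which $\|x^k\|\to\infty$ and $\liminf\|g^k\|\ge c$.*

*Proof.* For i), choose $\theta\in(\Theta(e),\theta_*)$ and then $\varepsilon'<\varepsilon$ with $2\varepsilon'c^2>\tau\theta^2$. If $x^k\not\to0$, Lemma 2 gives $R_k\to\infty$. Since both errors vanish, (8) and (9) give

$$2R_k(R_{k+1}-R_k)\le R_{k+1}^2-R_k^2\le2\tau R_ke_k-\tau^2\theta^2$$

for large $k$. Thus $t_k=R_k/\tau$ satisfies (7), which contradicts $\theta>\Theta(e)$.

For ii), choose $\theta>\theta_*$ and $t_k\to\infty$ that satisfy (7) for $k\ge k_1$. Set $1+\zeta=\theta^2/\theta_*^2$. For $\psi\equiv c$, recursion (12) reads

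$$\rho_{k+1}=\rho_k+\tau e_k-\frac{\tau^2\theta^2}{2\rho_k}.\tag{14}$$

Its right-hand side is increasing in $\rho_k>0$. The solution with $\rho_{k_1}=\tau t_{k_1}$ therefore satisfies $\rho_k\ge\tau t_k\to\infty$, and Lemma 4 applies. ∎

The escape index is determined up to a factor of two by the partial sums of the envelope, and exactly when these sums behave regularly. The proof is in Appendix C.

**Lemma 5.** *Let $e_k\to0$ and $E_N=\sum_{k<N}e_k$. Let $\underline e$ and $\overline e$ be the lower and upper limits of $E_N/\sqrt N$. Then*

$$\underline e/2\le\Theta(e)\le\min\{\underline e,\ \overline e/2\}.$$

This yields a complete answer for the class introduced in [1].

**Corollary 1.** *Let $D<1/L$ and $n\ge2$. An envelope $e$ is tolerated on $\hat{\mathcal F}_{0,L}$ if and only if*

$$e_k\to0\qquad\text{and}\qquad\liminf_{N\to\infty}\frac1{\sqrt N}\sum_{k<N}e_k=0.\tag{15}$$

*In particular, every $e\in\ell_2$ is tolerated.*

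*Proof.* If $x^k\to0$ and $r_2=0$, then (2) forces $r_1^k\to0$. Hence $e_k\to0$ is necessary. Given $e_k\to0$, Lemma 5 shows that the second condition is equivalent to $\Theta(e)=0$. Since $\theta_*$ is proportional to $c$, Theorem 1 shows that $\Theta(e)=0$ is equivalent to tolerance for every $c>0$. Finally, $E_N\le E_j+\sqrt N(\sum_{k\ge j}e_k^2)^{1/2}$ for $N\ge j$, so every $e\in\ell_2$ satisfies (15). ∎

The next result shows that the threshold $\theta_*/\sqrt k$ persists among functions with bounded Hessian. The same constant measures how far square-summable errors can displace the iterates.

**Theorem 2.** *Let $D<1/L$ and $c>0$.*

*i) Let $0<\theta<\theta_*$ and $f\in\hat{\mathcal F}^c_{0,L}$. If $\limsup\sqrt k\,\|r_1^k\|\le\theta$ and $r_2^k\to0$, then $x^k\to x^*$. Moreover, for $r_2=0$ and each initial pair, there is a $C$ such that*

$$\sup_k\|x^k-x^*\|^2\le C\exp\big(\|r_1\|_2^2/\theta^2\big)\qquad\text{for all }r_1\in\ell_2.\tag{16}$$

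*ii) Let $\theta>\theta_*$ and $n\ge2$. There are a $C^\infty$ function $f\in\hat{\mathcal F}^c_{0,L}$ with bounded Hessian and a trajectory with $x^{-1}=x^0$, $r_2=0$, $r_1^0=0$, and $\|r_1^k\|\le\theta/\sqrt k$ for $k\ge1$, such that $\|x^k\|/\sqrt k$ has a positive limit. For this function and initial pair, (16) fails for every $C$.*

*Proof.* For i), the envelope $e_k=\|r_1^k\|$ has $\overline e\le2\theta$, so convergence follows from Lemma 5 and Theorem 1.

To prove (16), choose $\varepsilon'<\varepsilon$ with $2\varepsilon'c^2\ge\tau\theta^2$. Let $V_k=R_k^2+C\theta^2$, with $C$ from (8). If $R_k\ge\bar R$, then (8), (9), and the inequality $2\tau R_k\|r_1^k\|\le\tau^2\theta^2+R_k^2\|r_1^k\|^2/\theta^2$ give

$$V_{k+1}\le V_k\big(1+\|r_1^k\|^2/\theta^2\big).$$

If $R_k<\bar R$, then (8) gives the same bound with $V_k$ replaced by a constant $\bar V$. Hence $V_k\le\max\{V_0,\bar V\}\exp(\|r_1\|_2^2/\theta^2)$, which implies (16).

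For ii), fix $\theta'\in(\theta_*,\theta)$. Let $e_0=0$ and, for $k\ge1$,

$$\rho_k=\tau\theta'\sqrt k,\qquad e_k=\theta'\big(\sqrt{k+1}-\sqrt k\big)+\frac{\theta'}{2\sqrt k}\le\frac{\theta'}{\sqrt k}.$$

These sequences satisfy (14) with $\theta'$ in place of $\theta$, and they satisfy (13). Lemma 4 supplies the function and the trajectory.

Setting the errors to zero from time $N$ onward leaves $x^N$ unchanged and gives $\|r_1\|_2^2\le\theta'^2(1+\ln N)$. The right-hand side of (16) is then $o(N)$, whereas $\|x^N\|^2\sim\tau^2\theta'^2N$. ∎

The last result identifies the growth of the gradient that is needed for $\ell_p$ errors.

**Theorem 3.** *Let $D<1/L$, $n\ge2$, $1<p<\infty$, and $r_2=0$, and let $\psi$ be a profile. Then $x^k\to x^*$ for every $f\in\hat{\mathcal F}^\psi_{0,L}$, every initial pair, and every $r_1\in\ell_p$ if and only if*

$$\int_1^\infty\Big(\frac{\psi(\rho)^2}{\rho}\Big)^{p-1}\mathrm d\rho=\infty.\tag{17}$$

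*The equivalence remains true if $f$ is required to be $C^\infty$ with bounded Hessian.*

*Proof.* Suppose that $r_1\in\ell_p$ and $x^k\not\to0$. Take $\varepsilon'=\varepsilon/2$. By Lemmas 1 and 2, $R_k\to\infty$ and, for large $k$,

$$R_{k+1}-R_k\le2\tau\|r_1^k\|-\tfrac\tau2b(R_k).$$

At any such step with $R_{k+1}>R_k$, it follows that $b(R_k)\le4\|r_1^k\|$ and $R_{k+1}-R_k\le2\tau\|r_1^k\|$. For large $k$, therefore, $b\le8\|r_1^k\|$ on $[R_k,R_{k+1}]$, and the integral of $b^{p-1}$ over this interval is at most $C\|r_1^k\|^p$. These intervals cover a half-line, so (17) fails.

Conversely, suppose that (17) fails. Let $\rho_0=1$, $\rho_{k+1}=\rho_k+\tau b(\rho_k)$, and $e_k=3b(\rho_k)$. Then $\rho_k\to\infty$, because $b$ is positive and continuous. All hypotheses of Lemma 4, including (13), hold with $\zeta=1$. Since $\rho_{k+1}/\rho_k\to1$, comparison with the integral gives

$$\sum_ke_k^p=\frac{3^p}{\tau}\sum_kb(\rho_k)^{p-1}(\rho_{k+1}-\rho_k)<\infty.$$

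Thus Lemma 4 gives a divergent trajectory with $r_1\in\ell_p$. ∎

## IV. Discussion

Table I lists the thresholds for the three methods compared in [1]. Each threshold tends to zero exactly at the boundary of the hyperparameter region found there.

**Table I.** The ratio $\theta_*^2/c^2$.

| GD | HB | NAG |
|:-:|:-:|:-:|
| $\dfrac{2}{\alpha L}-1$ | $\dfrac{2(1-\beta)}{\alpha L}-\dfrac{1+\beta}{1-\beta}$ | $\dfrac{2(1-\beta)}{\alpha L}-\dfrac{2\beta^2-\beta+1}{1-\beta}$ |

By (6), $\theta_*^2\le c^2(2/(\tau L)-1)$, with equality only when $\mu=0$. This is the case in which a pole-zero cancellation reduces the method to GD [1, Remark 1]. At a fixed effective stepsize $\tau$, every other choice of momentum and look-ahead strictly lowers the threshold.

The results also clarify the growth condition in the definition of $\hat{\mathcal F}_{0,L}$. For $r_2=0$, inequality (8) gives $R_{k+1}\le R_k+C\|r_1^k\|$. With exact gradients or summable errors, Lemma 2 therefore gives convergence from uniqueness of the stationary point alone, as in the quasi-Fejér argument of [8]. The growth condition is what permits the step from $\ell_1$ to $\ell_2$.

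More precisely, for $\psi(\rho)=c\rho^a$ with $a<1/2$, Theorem 3 admits $\ell_p$ errors exactly when

$$p\le\frac{2-2a}{1-2a}.$$

The assumption of [1] is the case $a=0$, which gives $p\le2$. For $\psi(\rho)=(1+\ln\rho)^{-a}$, all $\ell_2$ errors are admitted exactly when $a\le1/2$.

Both the restriction $n\ge2$ and the absence of convexity are essential to the lower bounds.

**Proposition 1.** *Let $D<1/L$ and $f\in\hat{\mathcal F}_{0,L}$. If $n=1$ or $f$ is convex, then $x^k\to x^*$ whenever $r_1^k\to0$ and $r_2^k\to0$.*

*Proof.* In both cases, $\liminf_{\|x\|\to\infty}\langle x,\nabla f(x)\rangle/\|x\|>0$. For $n=1$, this holds because $xf'(x)=|x||f'(x)|$. For convex $f$, it holds because $\langle x,\nabla f(x)\rangle\ge f(x)-f(0)$, which grows at least linearly when the minimizer is unique.

Suppose that $R_k\to\infty$. For large $k$, either $\|d^k\|^2\ge R_k$ or $\|y^k+r_2^k\|\ge R_k/2$, so $\liminf W_k/R_k>0$. The right-hand side of (8) is then eventually negative, which is a contradiction. Lemma 2 completes the proof. ∎

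In particular, a scalar test function such as the one in [1] cannot exhibit the threshold. The Hessian bound in Theorem 2 is also finite but not small. If $\nabla f$ has a Lipschitz constant below $2/\alpha$, then GD with vanishing errors would lower $f$ by a fixed amount at each late step of an escaping trajectory, which is impossible.

Finally, no linear space of sequences describes (15). Split time into blocks whose endpoints satisfy $N_{j+1}\ge jN_j^2$. The restrictions of any vanishing envelope to the even blocks and to the odd blocks both satisfy (15). Every vanishing envelope is therefore a sum of two tolerated ones.

## V. Closing Remarks

Under the passivity condition of [1] and for $n\ge2$, convergence on $\hat{\mathcal F}_{0,L}$ extends to precisely the error envelopes in (15). For a prescribed lower bound $c$, tolerance is decided by comparing two numbers. The escape index depends only on the errors, and $\theta_*$ depends only on $c$, $L$, and the hyperparameters.

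The equality case $\Theta(e)=\theta_*$ for a fixed $c$ is not decided here, although this leaves no gap in Corollary 1 or Theorem 3. The lower bounds concern worst-case errors and the recursion (2) with constant hyperparameters. They make no claim about independent random errors or about methods with safeguards.

## Appendix

### A. Proof of Lemma 3

Choose $A\ge7$ and $\delta\in(0,1)$ such that

$$\frac{1+\eta}{\sqrt{1+4/A^2}}-\delta(A+2)\ge1.\tag{18}$$

**Base function.** Let $f_0(x)=F(\|x\|)$, where $F$ is smooth and $0<F'(\rho)\le L\rho$ for $\rho>0$. Take $F'(\rho)=L\rho/2$ near $0$ and $F'(\rho)=A\psi(\rho)$ for large $\rho$, which is possible because $\psi(\rho)/\rho\to0$. Then $f_0\in\hat{\mathcal F}^\psi_{0,L}$, and $\|\nabla^2f_0(x)\|\le C\psi(\|x\|)/\|x\|$ for large $\|x\|$.

**Cutoff.** Choose $t_0\in(0,1/2)$ with $(2t_0)^\delta\le\delta/2$. Let $\varphi$ be smooth and nonincreasing, equal to $2$ near $0$, to $\delta$ on $[t_0,1/2]$, and to $0$ on $[1,\infty)$. Define

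$$\omega(t)=\exp\Big(-\int_t^\infty\varphi(t')\frac{\mathrm dt'}{t'}\Big),\qquad\omega(0)=0.$$

Then $0\le\omega\le1$, and $\omega=1$ on $[1,\infty)$. Near $0$, $\omega$ is a multiple of $t^2$, so $x\mapsto\omega(\|x\|)$ is smooth. Since $t\omega'=\varphi\omega$ and $\omega\le\delta/2$ on $[0,t_0]$,

$$0\le t\omega'(t)\le\min\{2\omega(t),\delta\}.\tag{19}$$

**Interpolant.** Take $\bar R$ large enough that $h_k\le\|y^k\|/2$ and that $F'=A\psi$ on $[\bar R/2,\infty)$. Let $v^k=\nabla f_0(y^k)=Ah_ky^k/\|y^k\|$. Choose pairwise disjoint balls centered at the $y^k$, with radii $\kappa_k\le\delta_1h_k$, where $\delta_1\in(0,1)$ is fixed below. These balls form a locally finite family, so

$$f(x)=f_0(x)+\sum_k\Big(1-\omega\big(\|x-y^k\|/\kappa_k\big)\Big)\langle g^k-v^k,\,x-y^k\rangle$$

is $C^\infty$. It satisfies $\nabla f(y^k)=g^k$, and $\nabla f=\nabla f_0$ outside the balls.

Fix one ball and drop the index $k$. Write $x=y+t\kappa\xi$, with $\|\xi\|=1$ and $0\le t\le1$. Then $\nabla f(x)=q+(\nabla f_0(x)-v)$, where

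$$q=g+\omega(t)(v-g)+t\omega'(t)\langle v-g,\xi\rangle\xi,\qquad\|\nabla f_0(x)-v\|\le\frac{C\delta_1h^2}{\|y\|}.\tag{20}$$

Here and below, $C$ is independent of $\delta_1$ and $\bar R$.

**Gradient norm.** Since $\langle g,v\rangle\ge0$,

$$\|(1-\omega)g+\omega v\|^2\ge(1-\omega)^2\|g\|^2+\omega^2\|v\|^2\ge\frac{\|g\|^2\|v\|^2}{\|g\|^2+\|v\|^2}\ge\frac{\|g\|^2}{1+4/A^2}.$$

The last term of $q$ has norm at most $\delta(A+2)h$, so (18) gives $\|q\|\ge h$. By (20), $\|\nabla f(x)\|\ge(1-o(1))\psi(\|x\|)$ as $\|x\|\to\infty$.

**Sector bound.** Since $v$ is a positive multiple of $y$, the product $\langle v,\xi\rangle\langle y,\xi\rangle$ is nonnegative. Hence (19) and $A\ge7$ give

$$\langle y,q\rangle\ge\langle y,g\rangle+\omega\|y\|\big(\|v\|-3\|g\|\big)\ge\langle y,g\rangle+\omega h\|y\|.$$

Also $\|q-g\|\le3\omega(A+2)h$, so $\|q\|^2\le\|g\|^2+C\omega h^2$. By (10), for $\bar R$ sufficiently large,

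$$\langle y,q\rangle-\frac{\|q\|^2}{L}\ge\frac{\eta h^2}{L}+\omega h\big(\|y\|-Ch\big)\ge\frac{\eta h^2}{L}.$$

Replacing $(y,q)$ by $(x,\nabla f(x))$ changes the left-hand side by at most $C\delta_1h^2$. For small $\delta_1$, inequality (1) thus holds strictly on every ball, so no ball contains a stationary point. By (1), $f$ is nondecreasing along rays from the origin, which is therefore its minimizer. This proves $f\in\hat{\mathcal F}^\psi_{0,L}$.

**Hessian.** The $k$th summand has a Hessian of norm at most $Ch_k/\kappa_k$. Under (11), the choice $\kappa_k=\delta_1h_k$ is admissible for small $\delta_1$, and the Hessian of $f$ is then bounded. ∎

### B. Proof of Lemma 4

The trajectory lies in a plane through the origin, which is identified with $\mathbb C$. A small $\eta\in(0,1/10]$ is chosen first and a large integer $k_0$ afterwards. Constants in $O(\eta)$ depend only on $\alpha$, $\beta$, $\gamma$, and $L$.

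**Step 1: Initial segment.** Let $K=(5/L+4\tau|\mu|)/\varepsilon$. For $k<k_0$, replace $e_k$ by $0$. Working backward from $k_0$, replace $\rho_k$ by a solution $\rho_k\ge\rho_{k+1}$ of

$$\rho_{k+1}=\rho_k-\tau Kb(\rho_k).$$

A solution exists by the intermediate value theorem. Write $\psi_k=\psi(\rho_k)$.

In Steps 2–4, $o(1)$ denotes a term that tends to zero as $k\to\infty$ and whose supremum over the stated range of $k$ tends to zero as $k_0\to\infty$. The ratios $e_k/\psi_k$, $\psi_k/\rho_k$, and $(\rho_{k+1}-\rho_k)/\psi_k$ are all $o(1)$ for $k\ge0$.

**Step 2: The trajectory.** Let $\sigma_k=a_0+a_1(-1)^k$, with the following coefficients.

- If $\mu\ge0$, take $a_0=1+3\eta$, $a_1=0$, and $M=0$.
- If $\mu<0$, take $a_1=1+3\eta$ and $a_0=Da_1/(\tau M)$, where the positive integer $M$ is large enough that $a_0\le\eta$.

In both cases, $1+2\eta\le|\sigma_k|\le1+4\eta$. The first case is a steady rotation, and the second is an oscillation with a slow rotation added. Set $\vartheta_0=0$ and

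$$\vartheta_{k+1}=\vartheta_k+\tau(\sigma_k+\delta_k)\frac{\psi_k}{\rho_k},\qquad z^k=\rho_k\exp(i\vartheta_k),\qquad r_1^k=e_k\exp(i\vartheta_k),$$

where $|\delta_k|\le\psi_k/\rho_k$. Define $u^k=(z^{k+1}-z^k)/\tau$ and $g^k=r_1^k-u^k$. Define $d^k$ and $y^k$ by (5) with $d^0=0$, and let $x^k=z^k-\beta d^k/(1-\beta)$. This is a trajectory of (2) with $x^{-1}=x^0$ and $r_2=0$ for any $f$ that satisfies $\nabla f(y^k)=g^k$.

Given the past, $y^{k+1}$ is an affine function of $z^{k+1}$ with coefficient $(1-\beta)(1+\gamma)\ne0$. The $\delta_k$ can therefore be chosen successively so that the points $y^k$ are distinct.

**Step 3: Moving frame.** Let $P_k=\psi_k\exp(i\vartheta_k)$ and $w_k=d^k/P_k$. By Step 1,

$$P_{k+1}/P_k=1+o(1),\qquad u^k/P_k=i\sigma_k+o(1),\qquad g^k/P_k=-i\sigma_k+o(1).\tag{21}$$

Consequently,

$$w_{k+1}=(1+o(1))\big(\beta w_k+i\alpha\sigma_k+o(1)\big).$$

Since $2\tau\beta+\alpha(1+4\eta)<2\tau$, induction gives $|w_k|\le2\tau$ for all $k$ when $k_0$ is large. Thus $w_{k+1}=\beta w_k+i\alpha\sigma_k+o(1)$. Comparison with the periodic solution of this stable recursion gives, for $k\ge k_0$,

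$$w_k=i\bar w_k+o(1),\qquad\bar w_k=\tau a_0-\frac{\alpha a_1(-1)^k}{1+\beta}.\tag{22}$$

In both cases of Step 2, $\sigma_k\bar w_k=\alpha s/(1-s\beta)+O(\eta)$.

**Step 4: Interpolation conditions.** The bound on $w_k$ shows that $\|x^k\|/\rho_k$ and $\|y^k\|/\rho_k$ are $1+o(1)$. Hence $h_k=\psi(\|y^k\|)=(1+o(1))\psi_k$. For large $k_0$, (21) then gives the first condition in (10), as well as $\psi_k\le\|g^k\|\le2\psi_k$.

Directly from the definitions,

$$\langle g^k,z^k\rangle=\rho_k\Big(e_k-\frac{\rho_{k+1}-\rho_k}{\tau}\Big)+\frac{\rho_k\rho_{k+1}}{\tau}\big(1-\cos(\vartheta_{k+1}-\vartheta_k)\big).\tag{23}$$

For $k<k_0$, this is at least $K\varepsilon\psi_k^2$, while $|\mu\langle g^k,d^k\rangle|\le4\tau|\mu|\psi_k^2$. Thus $\langle g^k,y^k\rangle\ge5\psi_k^2/L$, which implies the second condition in (10).

For $k\ge k_0$, equations (12) and (21)–(23) give

$$\frac{\langle g^k,y^k\rangle}{\psi_k^2}=(1+\zeta)\varepsilon+\frac\tau2\sigma_k^2+\mu\sigma_k\bar w_k+o(1)=\frac1L+\zeta\varepsilon+O(\eta)+o(1),$$

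where the last equality uses (6). On the other hand,

$$\frac{1+\eta}{L}\,\frac{\|g^k\|^2}{\psi_k^2}=\frac1L+O(\eta)+o(1).$$

Since $\zeta\varepsilon>0$, the second condition in (10) holds for small $\eta$ and large $k_0$. Increasing $k_0$ also ensures $\|y^k\|\ge\bar R$ for all $k$. Lemma 3 now supplies $f$.

**Step 5: Separation.** Fix $\eta$ and $k_0$, and assume (13). It remains to prove (11). By (5), (6), (21), and (22), as $j\to\infty$,

$$\|y^j\|=\rho_j+o(\psi_j),\qquad y^{j+1}-y^j=i\tau a_0P_j\big(1+2M(-1)^j+o(1)\big).\tag{24}$$

The first relation holds because $i\bar w_j$ is purely imaginary. The second uses $\tau\sigma_j-\mu(\bar w_{j+1}-\bar w_j)=\tau a_0+2Da_1(-1)^j$.

Suppose that $\|y^l-y^k\|=o(\psi_k+\psi_l)$ along a sequence of pairs $k<l$. The points are distinct, tend to infinity, and satisfy $\psi_j=o(\|y^j\|)$, so $k\to\infty$. By (24), $\rho_l-\rho_k=o(\psi_k+\psi_l)$, and hence $\rho_l/\rho_k\to1$. By (13), the radii are eventually increasing, so $\psi_j/\psi_k\to1$ uniformly for $k\le j\le l$.

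Each step in this range raises the radius by at least a constant times $\psi_k^2/\rho_k$. Therefore $l-k=o(\rho_k/\psi_k)$, which implies $P_j/P_k\to1$ uniformly in the same range. Summing (24) gives

$$y^l-y^k=i\tau a_0P_k\big(J+o(l-k)\big),\qquad J=l-k+2M\sum_{j=k}^{l-1}(-1)^j.$$

If $l-k$ is even, then $J=l-k$. If $l-k$ is odd, then $J$ is odd. In either case $J\ne0$, and $l-k\le|J|+2M\le(2M+1)|J|$. Hence $\|y^l-y^k\|\ge(1-o(1))\tau a_0\psi_k$, which is a contradiction. ∎

### C. Proof of Lemma 5

Let $0<\theta<\underline e/2$ and $t_k=E_k-\theta\sqrt{k-1}$. For large $k$, $t_k\ge\theta\sqrt k$, and

$$e_k-(t_{k+1}-t_k)=\theta\big(\sqrt k-\sqrt{k-1}\big)\ge\frac{\theta}{2\sqrt k}\ge\frac{\theta^2}{2t_k}.$$

This proves the lower bound.

Now let $\theta>0$ and $t_k\to\infty$ satisfy (7) for $k\ge k_1$. With $S_k=\sum_{j=k_1}^{k-1}\theta^2/(2t_j)$, summation gives

$$t_k+S_k\le E_k+C.\tag{25}$$

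Squaring $t_{k+1}\le t_k+e_k-\theta^2/(2t_k)$ and using (25) gives

$$t_{k+1}^2-t_k^2\le2t_ke_k-\theta^2+o(1)\le(E_{k+1}+C)^2-(E_k+C)^2-\theta^2+o(1).$$

Summing yields $(\theta^2-o(1))N\le(E_N+C)^2$, so $\theta\le\underline e$.

Finally, suppose that $\overline e<2\theta'$ for some $\theta'<\theta$. For large $k$, (25) gives $t_k+S_k\le2\theta'\sqrt k$, and thus $t_kS_k\le\theta'^2k$. Consequently,

$$\frac{S_{k+1}}{S_k}=1+\frac{\theta^2}{2t_kS_k}\ge1+\frac{\theta^2}{2\theta'^2k}.$$

Hence $S_k$ grows at least as fast as $k^{\theta^2/(2\theta'^2)}$, which contradicts $S_k\le2\theta'\sqrt k$. Therefore $\theta\le\overline e/2$. ∎
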